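# Worst-case convergence of the dual Newton method for inverse quadratic eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Chu, and Sun solve the least-squares inverse quadratic eigenvalue problem (IQEP) by a safeguarded dual Newton method, which converges quadratically under constraint nondegeneracy. We study the method without that assumption, for $k$ prescribed eigenpairs with nonzero eigenvalues and independent eigenvectors. The dual problem always has a Hölder error bound with exponent $2^{-k}$, whatever the order of the model, and this exponent is sharp. For $k\ge5$, the worst-case convergence rate of the dual iterates, over all instances and starting points, is $j^{-\Theta(2^{-k})}$. In the slow examples the computed matrices converge like $j^{-1/2-\Theta(2^{-k})}$. Removing the safeguard does not restore linear convergence: on a $3\times3$ instance, damped Newton steps with any monotone line search are sublinear from an open set of starting points.

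**Key words.** inverse quadratic eigenvalue problem, semismooth Newton method, constraint nondegeneracy, error bound, lower bound

**AMS subject classifications.** 65F18, 65K05, 90C22, 90C25

## 1. Introduction

We use the following conventions.

- $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices with the Frobenius norm, and $\mathcal S^n_+$ is its positive semidefinite cone.
- $\Omega:=\mathcal S^n_+\times\mathcal S^n\times\mathcal S^n_+$, $\Pi_\Omega$ is the metric projector onto $\Omega$, and $\operatorname{sym}A:=(A+A^T)/2$.
- $a\asymp b$ means $a=O(b)$ and $b=O(a)$. Implied constants and generic constants $c>0$ may depend on the instance, the algorithm parameters, and the starting point.

Let $X\in\mathbb R^{n\times k}$ have rank $k$. Let $\Lambda\in\mathbb R^{k\times k}$ be nonsingular and block diagonal, with a $1\times1$ block for each real eigenvalue and a block $\left[\begin{smallmatrix}\alpha&\beta\\-\beta&\alpha\end{smallmatrix}\right]$ for each complex pair. These assumptions hold throughout. Given analytical mass, damping, and stiffness matrices $M_a,C_a,K_a\in\mathcal S^n$ and weights $c_1,c_2>0$, the IQEP in the scaled form of [1] is

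$$
\begin{array}{ll}\min&\frac12\|(M,C,K)-(M_a,C_a,K_a)\|^2\\[2pt]
\text{s.t.}&c_1^{-1/2}MX\Lambda^2+c_2^{-1/2}CX\Lambda+KX=0,\quad (M,C,K)\in\Omega .\end{array}\tag{1.1}
$$

Bai, Chu, and Sun [1] write the equality constraint as $\mathcal A(M,C,K)=0$, where $\mathcal A$ maps onto a Euclidean space $\mathcal Y$. All our examples have $n=k$ and $c_1=c_2=1$. Their operator is then, up to an orthogonal change of basis,

$$
\mathcal A(M,C,K)=(\Lambda^2)^TX^TMX+\Lambda^TX^TCX+X^TKX,\tag{1.2}
$$

and $\mathcal Y=\mathbb R^{k\times k}$ if the eigenvalues are simple [1, Proposition A.1]. Put

$$
Z(y):=(M_a,C_a,K_a)+\mathcal A^*y,\qquad P(y):=\Pi_\Omega(Z(y)).
$$

Up to an additive constant, the dual objective is $\theta(y):=\frac12\|P(y)\|^2$. It is convex, with Lipschitz gradient $F(y):=\mathcal AP(y)$. Its level sets are compact, and on its set $\mathcal Y^*$ of minimizers $P(y)$ equals the solution $\bar P$ of (1.1) [1, Proposition 3.1]. We write $f:=\theta-\min\theta$.

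The following is Algorithm 4.1 of [1].

**Algorithm N.** Fix $y^0\in\mathcal Y$, $\eta\in(0,1)$, and $\rho,\delta\in(0,1/2)$. At iteration $j$ let $F_j:=F(y^j)$ and $\eta_j:=\min\{\eta,\|F_j\|\}$. If $F_j=0$, the sequence is constant from then on.

*Step 1.* Take $W_j$ in Clarke's generalized Jacobian $\partial\Pi_\Omega(Z(y^j))$ and set $V_j:=\mathcal AW_j\mathcal A^*$. Use conjugate gradients to look for $\Delta_j$ with

$$\|F_j+V_j\Delta_j\|\le\eta_j\|F_j\|,\tag{1.3}$$

$$\langle F_j,\Delta_j\rangle\le-\eta_j\|\Delta_j\|^2.\tag{1.4}$$

If this fails, set $\Delta_j:=-F_j$.

*Step 2.* Set $y^{j+1}:=y^j+\alpha_j\Delta_j$, where $\alpha_j$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that $\theta(y^j+\alpha\Delta_j)-\theta(y^j)\le\delta\alpha\langle F_j,\Delta_j\rangle$.

Theorem 4.2 of [1] gives global convergence without a rate. Theorem 4.4 of [1] gives quadratic convergence when $\bar P$ is constraint nondegenerate. We ask how much of a rate survives without nondegeneracy. The first step is to find how flat $\theta$ can be.

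**Theorem 1.1.** *On each level set of $\theta$,*

$$\operatorname{dist}(y,\mathcal Y^*)=O\big(f(y)^{2^{-k}}\big).$$

*For every $k\ge2$ there is an instance with $n=k$ and simple negative eigenvalues for which no larger exponent is valid.*

**Theorem 1.2.** (i) *Let $p:=2^k$. Every run of Algorithm N satisfies*

$$\operatorname{dist}(y^j,\mathcal Y^*)=O\big(j^{-1/(2p-3)}\big),\qquad \|P(y^j)-\bar P\|=O\big(j^{-p/(4p-6)}\big).$$

(ii) *Let $k\ge5$ and $\nu:=1/(2^{k-3}-2)$. There is an instance with $n=k$ and simple eigenvalues in the open left half-plane with the following property. For each choice of $\eta,\rho,\delta$ there is a starting point from which*

$$\operatorname{dist}(y^j,\mathcal Y^*)\asymp j^{-\nu},\qquad\|P(y^j)-\bar P\|\asymp j^{-1/2-\nu},\qquad\|F_j\|\asymp j^{-1-\nu}.$$

*This holds for every choice of the $W_j$ and every linear solver in Step 1.*

Thus the best exponent that holds for all dual sequences lies between $2^{-k-1}$ and $2^{4-k}$. Since (ii) allows any linear solver, the improved preconditioning proposed in [1, section 6] cannot change this worst case.

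In (ii) the safeguard (1.4) rejects every Newton direction. Accepting all of them does not give linear convergence either.

**Theorem 1.3.** *There are an instance with $n=k=3$ and $\Lambda=\operatorname{diag}(-2,-1,-1)$, and a nonempty open set of starting points whose closure contains the unique dual solution, with the following property. Let $y^{j+1}=y^j+\alpha_j\Delta_j$, where each $\Delta_j$ satisfies (1.3), $0<\alpha_j\le1$, and $\theta(y^{j+1})\le\theta(y^j)$. Then $\theta$ is smooth near every iterate, $V_j=\nabla^2\theta(y^j)\succ0$, each $\Delta_j$ is a descent direction, and*

$$\operatorname{dist}(y^j,\mathcal Y^*)\ge c\,j^{-1},\qquad\|P(y^j)-\bar P\|\ge c\,j^{-4}\qquad(j\ge1).$$

The closest antecedent of Theorem 1.1 is Sturm's error bound for linear matrix inequalities [12]. Its exponent is $2^{-d}$, where $d$ counts facial reduction steps and can be almost as large as the matrix order. We borrow both his method and his idea of a chain of repeated squarings. Tanigawa [13] found long facial reduction chains in matrix completion. For the IQEP we must show that two constraints of order $n$ together cost only $k-1$ square roots. We must also realize a chain of that length although the eigendata dictate the linear constraints.

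Error bounds of this kind give sublinear rate estimates for alternating projections [5], and exact rates are known in special cases [8]. Newton's method can be slow, or can fail, on specially constructed objective functions [3, 7]. For the dual Newton method, which [1] adapts from Qi and Sun [11], Im et al. [6] relate degeneracy and loss of strict feasibility to ill-conditioned Jacobians. Ding, Feng, and Li [4] recover superlinear convergence for degenerate polyhedral problems by modifying the iteration. We know of no earlier sublinear lower bound for Algorithm N, or for its unsafeguarded version, on the IQEP. All our instances are strictly feasible, by [1, Theorem 1.1].

Section 2 collects the tools. Sections 3, 4, and 5 prove Theorems 1.1, 1.2, and 1.3, respectively. Section 6 discusses the scope of the examples.

## 2. Preliminaries

Write $N(y):=P(y)-Z(y)=(N_1,0,N_3)$, so that $N_1,N_3\succeq0$. Since $\mathcal A\bar P=0$, the number $\langle\bar P,Z(y)\rangle$ does not depend on $y$. Evaluating it on $\mathcal Y^*$ gives $\|\bar P\|^2$. Hence

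$$f(y)=\tfrac12\|P(y)-\bar P\|^2+\langle\bar P,N(y)\rangle,\tag{2.1}$$

and both terms are nonnegative.

We use two standard facts about generalized Jacobians; see [9] and [1, section 2]. First, $0\preceq W_j\preceq I$. Second, let $A$ have eigenvalues $\mu_i$ and work in an orthonormal eigenbasis. Unless $\mu_i=\mu_l=0$, every element of $\partial\Pi_{\mathcal S^n_+}(A)$ multiplies the $(i,l)$ entry of its argument by the divided difference of $\mu\mapsto\max\{\mu,0\}$ at $\mu_i,\mu_l$.

The damping matrix is unconstrained, so $\theta$ can be flat only in directions that leave the middle component of $Z$ unchanged. Let

$$\mathcal S_\Lambda:=\{\Lambda J-J\Lambda^T:\ J\in\mathbb R^{k\times k},\ J^T=-J\},\qquad U:=c_1^{-1/4}X\Lambda .$$

**Lemma 2.1.** *The middle component of $\mathcal A^*y$ vanishes if and only if*

$$\mathcal A^*y=(USU^T,\,0,\,-XSX^T)$$

*for some $S\in\mathcal S_\Lambda$. Each $S\in\mathcal S_\Lambda$ determines exactly one such $y$, which we call a flat direction.*

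*Proof.* The operator $\mathcal A^*$ is injective. Its range consists of the triples

$$\big(c_1^{-1/2}\operatorname{sym}(X\Lambda^2R),\ c_2^{-1/2}\operatorname{sym}(X\Lambda R),\ \operatorname{sym}(XR)\big),\qquad R\in\mathbb R^{k\times n}.\tag{2.2}$$

Since $X\Lambda$ has rank $k$, the matrix $X\Lambda R$ is skew-symmetric exactly when $R=2J\Lambda^TX^T$ with $J$ skew-symmetric. Substitute this into (2.2). ∎

Consequently, if the middle component of $\mathcal A^*y$ is $O(r)$, then $y$ is within $O(r)$ of a flat direction. The same matrix $S$ enters both semidefinite constraints. The next lemma, proved in Appendix A, exploits this.

**Lemma 2.2.** *Let $\mathcal L$ be a subspace of $\mathcal S^k$, let $U_1,U_2\in\mathbb R^{n\times k}$ have rank $k$, and let $A_1,A_2\in\mathcal S^n_+$. Put*

$$\mathcal F_r:=\{S\in\mathcal L:\ A_1-U_1SU_1^T\succeq-rI,\ \ A_2+U_2SU_2^T\succeq-rI\}.$$

*Then $\operatorname{dist}(S,\mathcal F_0)=O(r^{2^{1-k}})$ for $S\in\mathcal F_r$ and bounded $r\ge0$.*

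If $\beta>0$ and $0\le f_{j+1}\le f_j-cf_j^{1+\beta}$, then $f_{j+1}^{-\beta}\ge f_j^{-\beta}+c\beta$ as long as the terms are positive. Therefore

$$f_j=O(j^{-1/\beta}).\tag{2.3}$$

Our last tool says that steepest descent stays in a narrow valley. For the general role of such valleys, or talwegs, see [2].

**Lemma 2.3.** *Suppose that $\|\mathcal A\|\le1$, $0\in\mathcal Y^*$, and $p\ge4$. Let $\tau$ be a Lipschitz function that vanishes on $\mathcal Y^*$. Assume that there are $C_0,C_1>0$ such that, for $y$ near $0$,*

(a) $\operatorname{dist}(y,\mathcal Y^*)=O(f(y)^{1/p})$;

(b) *if $t:=\tau(y)>0$ and $f(y)\le4C_0t^p$, then some $y'$ satisfies $\|y-y'\|\le C_1t^2$ and $f(y')\le C_0t^p$.*

*Let $y^0$ be close enough to $0$, with $\tau(y^0)>0$ and $f(y^0)\le4C_0\tau(y^0)^p$. Then the iterates $y^{j+1}=y^j-F_j$ satisfy $\|y^j\|\le\|y^0\|$ and*

$$\operatorname{dist}(y^j,\mathcal Y^*)\asymp j^{-\frac1{p-2}},\qquad f(y^j)\asymp j^{-\frac p{p-2}},\qquad\|F_j\|\asymp j^{-\frac{p-1}{p-2}}.$$

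*Proof.* Write $f_j=f(y^j)$ and $t_j=\tau(y^j)$, and let $L$ be a Lipschitz constant of $\tau$. Since $f$ is convex with $1$-Lipschitz gradient, the map $y\mapsto y-F(y)$ is nonexpansive. Thus $\|y^j\|$ and $\|F_j\|$ are nonincreasing, and all $|t_j|$ are small. Also

$$f_{j+1}\le f_j-\tfrac12\|F_j\|^2.\tag{2.4}$$

We claim that $t_j>0$ and $f_j\le4C_0t_j^p$ for all $j$. Assume this at step $j$. By (2.4), $\|F_j\|=O(t_j^2)$. Hence $t_{j+1}\ge t_j/2$ and

$$t_{j+1}^p\ge t_j^p\,(1-pL\|F_j\|/t_j)\ge t_j^p/2 .$$

If $f_j\le2C_0t_j^p$, the claim follows at step $j+1$. Otherwise (b) and convexity give $\|F_j\|\ge f_j/(2C_1t_j^2)$. Then

$$f_{j+1}\le f_j\Big(1-\frac{\|F_j\|}{4C_1t_j^2}\Big)\le f_j\Big(1-\frac{pL\|F_j\|}{t_j}\Big),$$

and the claim follows again. Together with (a), it gives $t_j\asymp\operatorname{dist}(y^j,\mathcal Y^*)\asymp f_j^{1/p}$.

By convexity, $\|F_j\|\ge f_j/\operatorname{dist}(y^j,\mathcal Y^*)\ge cf_j^{1-1/p}$. So (2.3) and (2.4) yield $f_j=O(j^{-p/(p-2)})$.

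For the lower bound, take $j$ large and let $i<j$ be the last index with $t_i\ge2t_j$. Then $t_i<4t_j$, and by (2.4) and the Cauchy–Schwarz inequality,

$$t_j\le t_i-t_j\le L\sum_{l=i}^{j-1}\|F_l\|\le L\sqrt{2jf_i}=O\big(\sqrt j\,t_j^{p/2}\big).$$

Thus $t_j\ge cj^{-1/(p-2)}$, which gives all three lower bounds. Finally, monotonicity of $\|F_j\|$ and (2.4) give $\|F_j\|^2=O(f_{\lfloor j/2\rfloor}/j)$. ∎

## 3. Growth of the dual function

*Proof of the error bound in Theorem 1.1.* Fix $\bar y\in\mathcal Y^*$, and write $\bar P=(\bar M,\bar C,\bar K)$ and $N(\bar y)=(\bar N_1,0,\bar N_3)$. Let $y$ lie in a fixed level set and put $r:=\sqrt{f(y)}$. By (2.1),

$$\mathcal A^*(y-\bar y)=N(\bar y)-N(y)+O(r).$$

The middle component is $O(r)$. So $y-\bar y$ is within $O(r)$ of the flat direction of some $S\in\mathcal S_\Lambda$, and

$$N_1=\bar N_1-USU^T+O(r),\qquad N_3=\bar N_3+XSX^T+O(r).\tag{3.1}$$

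Again by (2.1), $\|\bar M^{1/2}N_1^{1/2}\|^2=\langle\bar M,N_1\rangle\le r^2$. Since $N_1$ is bounded, $\bar MN_1=O(r)$. As $\bar M\bar N_1=0$ and $U$ has rank $k$, (3.1) gives $\bar MUS=O(r)$. Likewise $\bar KXS=O(r)$. After changing $S$ by $O(r)$, we may therefore assume that it lies in

$$\mathcal L:=\{S\in\mathcal S_\Lambda:\ \bar MUS=0,\ \bar KXS=0\}.$$

By (3.1) and Lemma 2.2, $S$ is within $O(r^{2^{1-k}})$ of some $S'\in\mathcal L$ for which

$$N':=(\bar N_1-US'U^T,\ 0,\ \bar N_3+XS'X^T)$$

has positive semidefinite components. Let $y'$ be $\bar y$ plus the flat direction of $S'$. Then $Z(y')=\bar P-N'$ and $\langle\bar P,N'\rangle=0$, so $P(y')=\bar P$ and $y'\in\mathcal Y^*$. Moreover $\|y-y'\|=O(r^{2^{1-k}})$. ∎

To show sharpness, we build a chain of squarings whose links alternate between the stiffness constraint and the mass constraint.

**Example 3.1.** Let $n=k=m\ge2$ and $\Lambda=-\operatorname{diag}(2,3,\dots,m+1)$. Let $X$ be any positive multiple of the matrix with $1$ on the diagonal, $-1$ on the subdiagonal, and $0$ elsewhere. Put $T:=X\Lambda X^{-1}$. Let $E$ be diagonal, with $E_{ii}=0$ for odd $i<m$, $E_{ii}=1$ for even $i<m$, and $E_{mm}=1/2$. Set

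$$M_a:=-T(I-E)T^T,\qquad C_a:=0,\qquad K_a:=-E .$$

Here $\bar P=0$ and $f=\theta$. The space $\mathcal S_\Lambda$ consists of the symmetric matrices with zero diagonal, and the $i$th row of $X^{-1}$ is proportional to $(e_1+\dots+e_i)^T$. Hence the matrices $H=XSX^T$ with $S\in\mathcal S_\Lambda$ are exactly the symmetric solutions of

$$H_{ii}=-2\sum_{l<i}H_{il}\qquad(1\le i\le m).\tag{3.2}$$

The corresponding flat direction $y_H$ satisfies

$$Z(y_H)=\big(-T(I-E-H)T^T,\ 0,\ -(E+H)\big).$$

Let $\tau(y)$ be $(-1)^{m+1}$ times the $(m-1,m)$ entry of the third component of $Z(y)$.

**Proposition 3.2.** *In Example 3.1 we have $\mathcal Y^*=\{0\}$, and (a) and (b) of Lemma 2.3 hold with $p=2^m$. For small $t>0$ there are points $y(t)=O(t)$ with $\tau(y(t))=t$ and $f(y(t))\le C_0t^p$.*

*Proof.* Put $a_{m-1}:=t$ and $a_{i-1}:=8a_i^2$ for $i=m-1,\dots,2$. Let $H(t)$ be the symmetric tridiagonal solution of (3.2) with $H_{i,i+1}=(-1)^{i+1}a_i$, and let $y(t):=y_{H(t)}$. Then $\tau(y(t))=t$.

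In $E+H(t)$, call the odd indices $i<m$ small and the other indices large. No two small indices are adjacent, and the large diagonal entries are at least $\frac12-O(t)$. For an entry of modulus $a$ joining a small index $i$ to a large index $l$, use

$$2a|\xi_i\xi_l|\le8a^2\xi_i^2+\tfrac18\xi_l^2 .$$

Each large diagonal entry loses at most $\frac14+O(t)$. A small diagonal entry with $i>1$ equals $2a_{i-1}$ and loses at most $8a_{i-1}^2+8a_i^2\le2a_{i-1}$. The first diagonal entry is $0$ and loses $8a_1^2$. Thus $E+H(t)\succeq-8a_1^2I$.

The same argument, with the even indices $i<m$ as the small ones, gives $I-E-H(t)\succeq0$. Hence $f(y(t))=O(a_1^4)=O(t^p)$, which defines $C_0$.

Conversely, let $r:=\sqrt{f(y)}$ be small. Then $y=y_H+O(r)$ for some $H$ satisfying (3.2), and for a constant $\kappa$ both matrices

$$E+H+\kappa rI,\qquad I-E-H+\kappa rI$$

are positive semidefinite. In particular they are bounded.

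We show by induction that row $i$ of $H$ is $O(r^{2^{-i}})$ for $i<m$. By (3.2) and the bounds on the earlier rows, $H_{ii}=O(r^{2^{1-i}})$. Since $E_{ii}\in\{0,1\}$, one of the two matrices above has $(i,i)$ entry $O(r^{2^{1-i}})$. Its $i$th row is therefore $O(r^{2^{-i}})$, which completes the induction.

Now (3.2) gives $\|y\|=O(r^{2^{1-m}})$. This proves (a) and $\mathcal Y^*=\{0\}$.

If $t=\tau(y)>0$ and $f(y)\le4C_0t^p$, then $r$, the first $m-2$ rows of $H$, and $H_{m-1,m-1}$ are all $O(t^2)$. Also $H_{m-1,m}=(-1)^mt+O(t^2)$, and (3.2) determines $H_{mm}$. Therefore $\|y-y(t)\|=O(t^2)$, which is (b). ∎

Since $\operatorname{dist}(y(t),\mathcal Y^*)\asymp t$ and $f(y(t))=O(t^{2^m})$, Theorem 1.1 is proved.

## 4. Convergence analysis

*Proof of Theorem 1.2(i).* The iterates stay in a compact level set, so $\|F_j\|$ is bounded and $\eta_j\ge c\|F_j\|$. Assume $F_j\ne0$ and put $d_j:=-\langle F_j,\Delta_j\rangle$. We claim that

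$$d_j\ge c\|F_j\|^2 .\tag{4.1}$$

This is clear if $\Delta_j=-F_j$. Otherwise (1.3) and $0\preceq V_j\preceq\|\mathcal A\|^2I$ give

$$\langle\Delta_j,V_j\Delta_j\rangle\ge\frac{\|V_j\Delta_j\|^2}{\|\mathcal A\|^2}\ge c_0\|F_j\|^2,\qquad c_0:=\frac{(1-\eta)^2}{\|\mathcal A\|^2}.$$

Hence $d_j\ge\|F_j\|^2(c_0-\|\Delta_j\|)$, which proves (4.1) when $\|\Delta_j\|\le c_0/2$. For longer directions, (1.4) gives $d_j\ge\eta_jc_0^2/4$, and (4.1) follows again.

Both kinds of direction satisfy (1.4). Since $F$ is Lipschitz, backtracking stops with $\alpha_j\ge\min\{1,cd_j/\|\Delta_j\|^2\}\ge c\eta_j$. Each iteration therefore decreases $f$ by at least $c\|F_j\|^3$.

Convexity and Theorem 1.1 give $\|F_j\|\ge cf(y^j)^{1-1/p}$. By (2.3), $f(y^j)=O(j^{-p/(2p-3)})$. Theorem 1.1 and (2.1) finish the proof. ∎

For the lower bound we adjoin to Example 3.1 a block that makes every accurate Newton direction too long for (1.4).

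**Example 4.1.** Let $n=k=3$, let $X$ be a positive multiple of $I$, and set

$$\Lambda:=\begin{bmatrix}-2&1&0\\-1&-2&0\\0&0&-1\end{bmatrix},\qquad M_a:=-I,\quad C_a:=0,\quad K_a:=-\operatorname{diag}(2,2,0).$$

Again $\bar P=0$. By Lemma 2.1, the flat directions $y_H$ replace $K_a$ by $K_a-H$, where

$$H=\begin{bmatrix}\zeta I_2&h\\h^T&0\end{bmatrix},\qquad\zeta\in\mathbb R,\quad h\in\mathbb R^2.\tag{4.2}$$

By (2.2), every triple $Z(y)=(M,C,K)$ satisfies

$$K_{33}=-C_{33}.\tag{4.3}$$

Let $\tau(y):=\|(K_{13},K_{23})\|$. This vanishes on $\mathcal Y^*$, where $C=0$ and $K\preceq0$.

We check (a) and (b) of Lemma 2.3 with $p=4$. Near $0$ we have $M\prec0$ and $y=y_H+O(r)$, where $r=\sqrt{f(y)}$. The largest eigenvalue $g\ge0$ of $K_a-H$ satisfies

$$g(2+\zeta+g)=\|h\|^2,\qquad f(y_H)=g^2/2 .$$

Since $g=O(r)$, we get $h=O(\sqrt r)$. The points $y_H$ with $h=0$ and small $\zeta$ are optimal, so (a) holds. If $r=O(t^2)$ with $t=\tau(y)$ small, then $\|h\|\le2t$ and $f(y_H)\le8t^4$. So (b) holds with $C_0=8$. The points $y_H$ with $\zeta=0$ and small $h\ne0$ are admissible starting points.

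*Proof of Theorem 1.2(ii).* Form the direct sum of Example 4.1 and Example 3.1 with $m=k-3$. Scale $X$ so that $\|\mathcal A\|\le1$.

*Step 1: the steepest descent sequence.* By (1.2), the iteration $y^{j+1}=y^j-F_j$ preserves block diagonal matrices and acts on the two blocks separately. Start each block as in Lemma 2.3. The diagonal blocks of any dual solution solve the two smaller dual problems, and any direct sum of such solutions is optimal. Thus the sequence has the three rates stated in the theorem.

Let $\varphi_j$ be the contribution of the first block to $f(y^j)$. Lemma 2.3 also gives

$$\varphi_j\asymp j^{-2},\qquad\varepsilon:=\|F_j\|^2=o(\varphi_j).\tag{4.4}$$

By (2.4), the line search accepts the unit step along $-F_j$. It therefore suffices to show that, for large $j$, no $\Delta\in\mathcal Y$ satisfies both (1.3) and (1.4). Algorithm N, started at a late term of the sequence, then reproduces its tail.

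*Step 2: the first block.* Let $(M,C,K)$ be the first diagonal block of $Z(y^j)$. By starting close to $0$, we ensure that $M\prec0$ and that the leading $2\times2$ block of $K$ is $\preceq-\frac32I$. We also ensure that the largest eigenvalue $g$ of $K$ has a unit eigenvector $v=(u,v_3)$ with $u\in\mathbb R^2$ and $v_3\ge\frac12$.

Let $K_+$ be the positive part of $K$. By (1.2) and (4.4),

$$\Lambda^TC+K_+=o(\sqrt{\varphi_j}),\qquad\|C\|^2+\|K_+\|^2=2\varphi_j .$$

Hence $g>0$, $K_+=gvv^T$, and $g\asymp\sqrt{\varphi_j}$. The $(3,3)$ entry and (4.3) give $K_{33}=-gv_3^2+o(g)\le0$.

Put $\tilde u:=(u,0)=v-v_3e_3$. Then $\tilde u^T(gI-K)\tilde u=v_3^2(g-K_{33})\ge g/4$. So

$$\|u\|^2\ge cg,\qquad\varepsilon=o(g^2).\tag{4.5}$$

*Step 3: the Newton equation.* Let $\Delta$ satisfy (1.3); it need not be block diagonal. Let $(M',C',K')$ be the first block of $Z(y^j+\Delta)$. Since $M$ and $K$ are nonsingular, the divided difference formula shows that the first block of $P(y^j)+W_j\mathcal A^*\Delta$ is $(0,C',Q)$, where

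$$Q=\gamma vv^T+qv^T+vq^T,\qquad q\perp v,\qquad K'v=\gamma v+g^{-1}(gI-K)q .$$

By (1.3), $\Lambda^TC'+Q=O(\varepsilon)$. Pairing the residual in (1.3) with the flat directions (4.2) shows that $Q_{13}$, $Q_{23}$, and $Q_{11}+Q_{22}$ are $O(\varepsilon)$. With $q=(\tilde q,q_3)$, we thus have

$$\gamma v_3u+v_3\tilde q+q_3u=O(\varepsilon),\qquad\gamma\|u\|^2+2u^T\tilde q=O(\varepsilon),\qquad u^T\tilde q=-v_3q_3 .$$

Multiply the first relation by $u^T$ and substitute the other two. This gives $q_3=O(\varepsilon)$, and then

$$\gamma=O(\varepsilon/\|u\|^2)=O(\varepsilon/g),\qquad q=O(\varepsilon/\|u\|).$$

*Step 4: the direction is too long.* Since $(gI-K)e_3=-(gI-K)\tilde u/v_3=O(\|u\|)$, we obtain $e_3^TK'v=O(\varepsilon/g)$. By (4.3),

$$K'_{33}=-C'_{33}=-Q_{33}+O(\varepsilon)=O(\varepsilon/g).$$

Using (4.5), we conclude that

$$\tilde u^TK'\tilde u=\gamma-2v_3e_3^TK'v+v_3^2K'_{33}=O(\varepsilon/g)=o(\|u\|^2).$$

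But $\tilde u^TK\tilde u\le-\frac32\|u\|^2$. Therefore

$$\|\Delta\|\ge\|\mathcal A^*\Delta\|\ge\|K'-K\|\ge\tfrac32-o(1).$$

For large $j$ we have $\eta_j=\|F_j\|>0$, so (1.4) would force $\|\Delta\|\le1$. The two tests are incompatible. ∎

## 5. Newton's method without the safeguard

In the next example the iterates stay just outside a curved boundary. A Newton direction is nearly tangent to it, so a long step creates a large violation. The mechanism resembles the Maratos effect [10, Chapter 15].

**Example 5.1.** Let $X=I_3$, $\Lambda=\operatorname{diag}(-2,-1,-1)$, and $v=(1,0,1)^T/\sqrt2$. Set

$$M_a:=vv^T-I,\qquad C_a:=0,\qquad K_a:=-\operatorname{diag}(1,1,0).$$

By Lemma 2.1 and (2.2), $\mathcal Y$ has linear coordinates $(t,s,w)\in\mathbb R\times\mathbb R\times\mathcal S^3$ in which

$$Z=(M_a-2B+L_1w,\ \ w,\ \ K_a+B+L_3w),\qquad B=\begin{bmatrix}0&t&s\\t&0&0\\s&0&0\end{bmatrix}.$$

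Here $L_1,L_3$ are linear, and $(L_3w)_{33}=\langle\ell,w\rangle$ with $\ell:=-e_3e_3^T$.

We have $\bar P=0$. At a dual solution $w=0$. Then $K_a+B\preceq0$ forces $s=0$, and $M_a-2B\preceq0$ forces $t=0$. Thus $\mathcal Y^*=\{0\}$.

Let $g_1$ and $g_2$ be the largest eigenvalues of the first and third components of $Z$. They are convex, and they are analytic near $0$, where all other eigenvalues of these components are negative. Eigenvalue perturbation theory gives

$$g_1(t,s,0)=2t^2-2s+O(|t|^3+|ts|+s^2),\qquad\nabla_wg_2(0)=\ell .$$

At $w=0$ we have $g_2\big(1+g_2-t^2/(1+g_2)\big)=s^2$. So $g_2(t,s,0)=s^2\phi(t,s)$, with $\phi$ analytic and $\phi(0)=1$.

Let $\mathcal R$ be the set of points in a fixed small neighborhood of $0$ that satisfy

$$0<t<t_0,\qquad\|\omega\|\le\frac{t^4}{10},\qquad\frac{t^6}{28}\le g_1\le t^4,\qquad\text{where }\ \omega:=w+\frac{t^4}2\ell .\tag{5.1}$$

Since $\partial_sg_1(0)\ne0$, the interior of $\mathcal R$ is nonempty and has $0$ in its closure.

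*Proof of Theorem 1.3.* We show that, for small $t_0$, each step maps $\mathcal R$ into itself and decreases $t$ by only $O(t^2)$. All estimates are uniform on $\mathcal R$. Newton's equation is invariant under linear changes of coordinates, and the residual bound changes only by a constant factor. So we may work in the coordinates $(t,s,w)$.

*Step 1: derivatives.* On $\mathcal R$ we have $w=O(t^4)$, $s=t^2+O(t^3)$, and $g_2=t^4+\langle\ell,w\rangle+O(t^5)$. Thus $g_2/t^4$ lies within $O(t)$ of $[0.4,0.6]$. Moreover,

$$
\begin{aligned}
&\partial_tg_1=4t+O(t^2),&&\partial_sg_1=-2+O(t),&&\partial_{tt}g_1=4+O(t),\\
&\partial_tg_2=O(t^4),&&\partial_sg_2=2t^2+O(t^3),&&\nabla_wg_2=\ell+O(t),\\
&\partial_{tt}g_2=O(t^4),&&\partial_{ts}g_2=O(t^2),&&\partial_{ss}g_2=2+O(t).
\end{aligned}
$$

Both $g_i$ are positive, so $\Pi_\Omega$ is smooth near $Z$. With $G:=(g_1,g_2,w)$,

$$f=\tfrac12\|G\|^2,\qquad F=G'^TG,\qquad V=G'^TG'+g_1\nabla^2g_1+g_2\nabla^2g_2 .$$

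The square matrix $G'$ is bounded and has determinant $8t^3+O(t^4)$. Hence $V\succeq G'^TG'\succeq ct^6I$.

*Step 2: the direction.* Let $\Delta=(\Delta t,\Delta s,\Delta w)$ satisfy (1.3), so that $F+V\Delta=O(t^8)$. Then

$$\|G'\Delta\|\le\|V^{1/2}\Delta\|\le\|G\|+O(t^5)=O(t^4).$$

It follows that $\Delta w=O(t^4)$, that $\sigma:=-\Delta t/t$ is bounded, and that

$$\Delta s=-2\sigma t^2(1+O(t))+O(t^4).$$

Put $\gamma_i:=g_i+\langle\nabla g_i,\Delta\rangle=O(t^4)$. Newton's equation reads

$$\gamma_1\nabla g_1+\gamma_2\nabla g_2+(0,0,w+\Delta w)+g_1\nabla^2g_1\Delta+g_2\nabla^2g_2\Delta=O(t^8).$$

Its $t$- and $s$-components give, in turn,

$$\gamma_1=\sigma g_1(1+O(t))+O(t^7),\qquad2\sigma g_1(1+O(t))=2t^2\gamma_2-4\sigma t^2g_2+O(t^7).\tag{5.2}$$

In particular $\sigma g_1$ and $\gamma_1$ are $O(t^6)$. The $w$-component then gives $w+\Delta w=-\gamma_2\ell+O(t^5)$. From the definition of $\gamma_2$,

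$$\gamma_2=t^4(1-4\sigma)+\langle\ell,w+\Delta w\rangle+O(t^5).$$

Since $\|\ell\|=1$, we get

$$\gamma_2=\tfrac12t^4(1-4\sigma)+O(t^5),\qquad w+\Delta w=-\tfrac12t^4(1-4\sigma)\ell+O(t^5).\tag{5.3}$$

Let $\beta:=2g_1/t^6\in[1/14,\,2/t^2]$. Substituting (5.3) into (5.2) yields

$$\sigma=\frac{1+O(t)}{\beta+4+4g_2/t^4}.\tag{5.4}$$

Thus $\sigma\ge ct^2$, $\sigma g_1\asymp t^6$, and $\gamma_1=\sigma g_1(1+O(t))>0$. Also $\Delta s$ and $\Delta w$ are $O(\sigma t^2)$. The direction is one of descent, because

$$-\langle F,\Delta\rangle\ge4g_1\sigma^2t^2(1+O(t))-O(\sigma t^9)>0 .$$

*Step 3: the step is short.* Let a superscript $+$ denote values after a step of size $\alpha\in(0,1]$. Taylor's formula gives

$$g_1^+=(1-\alpha)g_1+\alpha\gamma_1+2\alpha^2\sigma^2t^2(1+O(t)).\tag{5.5}$$

All three terms are nonnegative, and monotonicity gives $(g_1^+)^2\le2f^+\le2f=O(t^8)$. Therefore

$$\alpha\sigma=O(t),\qquad t-O(t^2)\le t^+=t(1-\alpha\sigma)<t .\tag{5.6}$$

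*Step 4: invariance of $\mathcal R$.* By (5.3) and (5.6), $\omega^+=(1-\alpha)\omega+O(\alpha t^5)$. By (5.4), $4\sigma\le5/7+O(t)$. Hence

$$\|\omega^+\|\le\frac{t^4}{10}(1-4\alpha\sigma)\le\frac{(t^+)^4}{10}.$$

For the upper bound on $g_1^+$ there are two cases.

- If $g_1\ge t^5$, then $\sigma\le t/2+O(t^2)$. So (5.5) gives $g_1^+\le t^4(1-\alpha/2+O(\alpha t))\le(t^+)^4$.
- If $g_1<t^5$, then $(g_1^+)^2\le2f\le(0.72+O(t))t^8$. By (5.6), again $g_1^+\le(t^+)^4$.

For the lower bound there are also two cases.

- If $\beta\ge1/2$, then $2\gamma_1/t^6\ge1/13.8-O(t)\ge1/14$. So $g_1^+\ge\min\{g_1,\gamma_1\}\ge(t^+)^6/28$.
- If $\beta<1/2$, then $\sigma\ge1/6.9-O(t)$, so $7\sigma-1$ is bounded below by a positive constant. By (5.5) and (5.6),
$$g_1^+/g_1\ge1-\alpha+\alpha\sigma-O(\alpha t)\ge1-6\alpha\sigma+15\alpha^2\sigma^2\ge(t^+/t)^6 .$$

Thus (5.1) holds at the new point. That point is $O(t)$, so it also lies in the fixed neighborhood.

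By (5.6), $1/t_{j+1}\le1/t_j+O(1)$, so $t_j\ge c/j$. Finally, $\|y^j\|\ge ct_j$ and $\|P(y^j)-\bar P\|\ge g_2(y^j)\ge t_j^4/3$. ∎

## 6. Conclusions

Without constraint nondegeneracy, the dual Newton method of [1] still converges at a polynomial rate, with an exponent that does not depend on the model order $n$. For the dual iterates, the best such exponent is of order $2^{-k}$. Sublinear convergence occurs both with and without the safeguard.

Our examples are highly degenerate, and their primal solution is zero. Some singularity is unavoidable: by Proposition 4.3 and Theorem 4.4 of [1], Algorithm N can be slow only if both $\bar M$ and $\bar K$ are singular. The signs of $M_a$ and $K_a$ play no role. Adding a large multiple of the triple (2.2) with $R=X^T$ makes both matrices positive definite in all our examples, and merely translates $y$.

The starting points are chosen for the purpose, and those in Theorem 1.2(ii) are block diagonal. We make no claim about the starting point recommended in [1], or about other modifications of the method. For the primal error, the best exponent valid for all $k$ lies between $1/4$ and $1/2$; we have not determined it.

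## Appendix A. Proof of Lemma 2.2

For $h\in\mathbb R^k$, the minimum of $\xi^TA_i\xi$ subject to $U_i^T\xi=h$ is attained. The optimality conditions are linear, so a minimizer can be chosen as $\xi=\Xi_ih$ with a fixed matrix $\Xi_i$. Put $B_i:=\Xi_i^TA_i\Xi_i\succeq0$. Then

$$\mathcal F_0=\{S\in\mathcal L:\ -B_2\preceq S\preceq B_1\},$$

and for a constant $\kappa$ every $S\in\mathcal F_r$ satisfies

$$R_1:=B_1-S+\kappa rI\succeq0,\qquad R_2:=B_2+S+\kappa rI\succeq0 .$$

In particular $S$, $R_1$, and $R_2$ are bounded.

We use induction on $k$. For $k=1$ the distance is clearly $O(r)$. Let $k\ge2$.

If some $S^\circ\in\mathcal L$ satisfies $-B_2\prec S^\circ\prec B_1$, then moving $S$ a fraction $O(r)$ of the way to $S^\circ$ reaches $\mathcal F_0$.

Otherwise the affine space $\{(B_1-S,B_2+S):S\in\mathcal L\}$ misses the interior of $\mathcal S^k_+\times\mathcal S^k_+$. By separation there are $Y_1,Y_2\succeq0$, not both zero, such that

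$$\langle Y_1,B_1-S\rangle+\langle Y_2,B_2+S\rangle\le0\qquad(S\in\mathcal L).$$

Taking $S=0$ gives $B_iY_i=0$ for $i=1,2$. For $S\in\mathcal F_r$ we get $0\le\langle Y_i,R_i\rangle=O(r)$.

Choose $i$ with $Y_i\ne0$, and a unit eigenvector $h$ of $Y_i$ with positive eigenvalue. Then $B_ih=0$ and $h^TR_ih=O(r)$. Since $R_i$ is bounded and positive semidefinite, $R_ih=O(\sqrt r)$, and so $Sh=O(\sqrt r)$.

Let the columns of $\hat U\in\mathbb R^{k\times(k-1)}$ span $h^\perp$, and put

$$\mathcal L':=\{S'\in\mathcal S^{k-1}:\ \hat US'\hat U^T\in\mathcal L\}.$$

Then $S=\hat US'\hat U^T+O(\sqrt r)$ for some $S'\in\mathcal L'$. Apply the induction hypothesis to $\mathcal L'$, with $U_1=U_2=\hat U$, the matrices $B_1,B_2$, and tolerance $O(\sqrt r)$. This gives

$$\operatorname{dist}(S,\mathcal F_0)=O\big((\sqrt r)^{2^{2-k}}\big)=O\big(r^{2^{1-k}}\big).\qquad∎$$

## References

[1] Z.-J. Bai, D. Chu, and D. Sun, *A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure*, SIAM J. Sci. Comput., 29 (2007), pp. 2531–2561.

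[2] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, *Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity*, Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363.

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[4] C. Ding, F. Feng, and X. Li, *Semismooth Newton methods for degenerate polyhedral projection*, preprint, arXiv:2607.12551, 2026.

[5] D. Drusvyatskiy, G. Li, and H. Wolkowicz, *A note on alternating projections for ill-posed semidefinite feasibility problems*, Math. Program., 162 (2017), pp. 537–548.

[6] H. Im, W. L. Jung, W. M. Moursi, D. Torregrosa-Belén, and H. Wolkowicz, *Projection, degeneracy, and singularity degree for spectrahedra*, preprint, 2024.

[7] F. Jarre and Ph. L. Toint, *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Program., 158 (2016), pp. 23–34.

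[8] H. Ochiai, Y. Sekiguchi, and H. Waki, *Exact convergence rates of alternating projections for nontransversal intersections*, Jpn. J. Ind. Appl. Math., 41 (2024), pp. 57–83.

[9] J.-S. Pang, D. Sun, and J. Sun, *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems*, Math. Oper. Res., 28 (2003), pp. 39–63.

[10] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[11] H. Qi and D. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 360–385.

[12] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[13] S. Tanigawa, *Singularity degree of the positive semidefinite matrix completion problem*, SIAM J. Optim., 27 (2017), pp. 986–1009.
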